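# Sharp Rates of Prediction in Compactly Supported Mixtures of Logistic Autoregressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tang (2003) modeled the transition density of a time series as a Dirichlet process mixture of normal autoregressions with a logistic link, proved posterior consistency for one lag, and left rates open. We determine how well such a series can be predicted. The number $m$ of lags is fixed. The mixing distribution ranges over all laws on a compact parameter box that allows independent data and keeps the standard deviation and the slope of the last lag away from zero.

For one lag, the minimax excess prediction mean squared error is asymptotic to $V\log n\log\log n/(\pi^2n)$, where $V$ is the largest conditional variance in the model. For $m\ge2$ its exact order is $(\log n)^{(3m-1)/2}/n$. The minimax cumulative Kullback–Leibler risk has exact order $(\log n)^3\log\log n$ for one lag and $(\log n)^{(3m+3)/2}$ otherwise. A Dirichlet process prior attains this order if its center measure has a density bounded below. Its posterior contracts in integrated Hellinger distance at a rate that no prior can improve, in the worst case, by more than a factor of order $\sqrt{\log n}$.

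KEY WORDS: Blaschke product, Dirichlet mixture, logistic link, Markov process, minimax lower bound, posterior contraction, prediction.

# Chapter 1. Introduction

## 1.1 Overview

A time series model is usually judged by its forecasts. Tang (2003) introduced a mixture of logistic autoregressions for forecasting, and assessed it numerically by the prediction mean squared error (PMSE). The theory in that dissertation concerns consistency with one lag. Its Section 2.2 suggests that rates could be obtained along the lines of Ghosal and van der Vaart (2001). Its Section 1.1 notes that extra lags must eventually overfit.

We find how far the consistency results can be strengthened when the mixing distribution has compact support. Under the assumptions of Section 1.2, the optimal risks are as follows.

| Minimax risk | One lag | $m\ge2$ lags |
|---|---|---|
| Excess PMSE | $\sim \dfrac{V\log n\log\log n}{\pi^2 n}$ | $\asymp\dfrac{(\log n)^{(3m-1)/2}}{n}$ |
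| Cumulative Kullback–Leibler | $\asymp(\log n)^3\log\log n$ | $\asymp(\log n)^{(3m+3)/2}$ |

For independent data the sample mean has excess PMSE at most $V/n$. Allowing one lag multiplies this by $\pi^{-2}\log n\log\log n$, however narrow the ranges of the slope and the threshold are. Each lag after the second costs a further factor $(\log n)^{3/2}$.

These rates arise because the covariates are past responses. They have normal tails, so a sample of size $n$ explores a ball of radius about $\sqrt{\log n}$. At distance $R$ from the origin, a logistic ridge function varies on scale $R$ in the radial direction and on scale $1$ in the others. We show that the shell at distance $R$ needs at most about $R^{m-1}(\log n)^m$ parameters. The main work is to show that the total over dyadic shells is really present in the model, although the slopes are bounded and the mixing weights are positive.

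## 1.2 The Model

Let $Z_i=(X_{i-m},\dots,X_{i-1})$, with $Z_1$ fixed. Let $g(t)=1/(1+e^{-t})$, and for $\tau=(b,\gamma)\in\mathbb R\times\mathbb R^m$ put $g_\tau(z)=g(b+\gamma^Tz)$. For $\theta=(\beta_0,\beta_1,\tau,\sigma)$ define
$$H(z,\theta)=\beta_0+\beta_1g_\tau(z),\qquad k_\theta(y|z)=\phi_\sigma(y-H(z,\theta)),$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Given the past, $X_i$ has density $f_P(\cdot|Z_i)$ and mean $M_P(Z_i)$, where
$$f_P(y|z)=\int k_\theta(y|z)\,dP(\theta),\qquad M_P(z)=\int H(z,\theta)\,dP(\theta).$$
We use the same notation when $P$ is replaced by a signed measure. The unknown $P$ is any probability measure on
$$\Theta=\{\theta:\ |\beta_0|\le a,\ |\beta_0+\beta_1|\le a,\ \tau\in\Gamma,\ \underline\sigma\le\sigma\le\overline\sigma\}.\tag{1.2.1}$$
Here $a>0$, $0<\underline\sigma<\overline\sigma$, and $\Gamma$ is a product of nondegenerate compact intervals on which $\gamma_m>0$. Thus both asymptotes of each regression curve lie in $[-a,a]$. The largest possible conditional variance is
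$$V=a^2+\overline\sigma^2.$$

The *Dirichlet prior* is the Dirichlet process $D_{\alpha G_0}$ for $P$, where $\alpha>0$ is fixed and $G_0$ has a Lebesgue density bounded away from zero on $\Theta$. For $m=1$ this is a case of Theorem 4.6.1 of Tang (2003).

Throughout, $\ell=\log n$ and
$$d_n=\ell\log\ell\quad(m=1),\qquad d_n=\ell^{(3m-1)/2}\quad(m\ge2).$$
Estimates hold for large $n$, uniformly in $P$. The positive constants $c,C$ may depend on the model, the prior and any exponents that have been fixed. For a signed measure, $\|\mu\|$ is its total variation.

We record three elementary facts. First, put $f_*(y)=\frac12\phi_{\overline\sigma}(y-a)+\frac12\phi_{\overline\sigma}(y+a)$. Since $|H|\le a$,
$$r(y):=\frac{1}{\sqrt{2\pi}\,\overline\sigma}e^{-(|y|+a)^2/(2\underline\sigma^2)}\le k_\theta(y|z)\le Cf_*(y).\tag{1.2.2}$$
Also $f_*(y)\ge c\,e^{-y^2/(2\overline\sigma^2)}$.

Second, the $m$-step kernel of $(Z_i)$ dominates the measure $\vartheta$ with density $\prod_jr(z_j)$. Let $\varepsilon_0$ be the mass of $\vartheta$. By Doeblin's theorem there is a unique invariant law $\pi_P\ge\vartheta$, and
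$$\sup_z\|\Pr(Z_{i+k}\in\cdot\mid Z_i=z)-\pi_P\|\le2(1-\varepsilon_0)^{\lfloor k/m\rfloor}.\tag{1.2.3}$$

Third, let $L$ be a constant multiple of $\sqrt\ell$, so large that $|X_i|>L/\sqrt m$ has conditional probability at most $n^{-10}$. Write $B_L$ for the ball of radius $L$ in $\mathbb R^m$, and $E=B_L\times[-L,L]$. Then $\pi_P(B_L^c)\le mn^{-10}$, and the event
$$\Omega_n=\{(Z_i,X_i)\in E\text{ for all }i\le n\}$$
has probability at least $1-n^{-9}$.

## 1.3 Outline

Chapter 2 discusses earlier work. Chapter 3 states and proves the results. The classical inequalities that we use are collected in the Appendix.

# Chapter 2. Literature Review

This chapter reviews first the Bayesian theory for Markov processes, and then the minimax and approximation results closest to ours.

## 2.1 Bayesian Procedures for Markov Processes

The consistency theory of Tang (2003) was developed by Ghosal and Tang (2006), Tang and Ghosal (2007), and Antoniano-Villalobos and Walker (2015). Ghosal and van der Vaart (2007) and Martin and Hong (2012) gave general sufficient conditions for posterior rates in Markov models. These are upper bounds in terms of entropy and prior mass, and they do not identify the optimal rate for the present model.

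For independent data, Ghosal and van der Vaart (2001) obtained Hellinger rates $(\log n)^\kappa/\sqrt n$ with $\kappa\ge1$ for normal mixtures. Theorem 3.2.3 shows that a uniform rate of this form holds here. It also shows that $\kappa\ge(3m+1)/4$ is necessary, and that $\kappa=1$ is impossible even for one lag.

## 2.2 Minimax Results

Lacour (2007) and Sart (2014) studied transition densities of finite smoothness on compact sets. Golubev, Levit and Tsybakov (1996) found exact minimax constants for analytic functions observed in Gaussian noise. Kim (2014) proved lower bounds with logarithmic factors for normal mixtures.

The closest result we know is that of Li, Zhang and Bing (2026), on binary responses whose mean is a mixture of logistic functions. For bounded mixing support and covariates in a ball of radius $R$ in $\mathbb R^m$, they bound the squared error by a multiple of $R^m(\log n)^{m+1}/n$. At $R\asymp\sqrt{\log n}$ this is $(\log n)^{3m/2+1}/n$. In our setting the true order is smaller, by a factor $(\log n)^{3/2}$ when $m\ge2$. We know of no earlier matching bounds for Tang's model.

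Several of our devices are borrowed.

- Blaschke products control the widths of analytic classes (Fisher and Micchelli, 1980), and geometrically spaced zeros go back to Newman (1964).
- Mhaskar (1996) produced polynomials by differencing an activation function in its parameters. Siegel and Xu (2024) proved lower bounds with nearly orthogonal ridge functions.
- The lower bound for the PMSE adapts the van Trees argument (Gill and Levit, 1995).
- The bounds on cumulative risk follow the method of Haussler and Opper (1997) and Yang and Barron (1999). The prior mass calculation follows Ghosal and van der Vaart (2001).
- The blockwise bound on the Hellinger affinity follows Lemma 4.6.4 of Tang (2003).

# Chapter 3. Optimal Rates of Prediction

Section 3.1 defines the risks and Section 3.2 states the results. Sections 3.3 and 3.4 count the effective parameters of the model from above and from below. Sections 3.5 and 3.6 turn these counts into risk bounds.

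## 3.1 Measures of Risk

A predictor $\hat u$ is a function of $X_1,\dots,X_n$. Its PMSE, $\mathrm E_P(X_{n+1}-\hat u)^2$, exceeds that of the ideal predictor $M_P(Z_{n+1})$ by $\mathrm E_P(\hat u-M_P(Z_{n+1}))^2$.

**Definition 3.1.1.** The *minimax excess PMSE* is
$$\mathcal R_n=\inf_{\hat u}\sup_P\mathrm E_P\big(\hat u-M_P(Z_{n+1})\big)^2.$$

Let $p_P=\prod_{i\le n}f_P(X_i|Z_i)$ be the likelihood and $K$ the Kullback–Leibler divergence. For a density $q$ on $\mathbb R^n$, $K(p_P,q)$ is the sum of the expected divergences of its $n$ one-step predictive densities from the true ones.

**Definition 3.1.2.** The *minimax cumulative Kullback–Leibler risk* is $\mathcal K_n=\inf_q\sup_PK(p_P,q)$.

**Definition 3.1.3.** For a law $\nu$ on $\mathbb R^m$, the *integrated Hellinger distance* $h_\nu$ is given by
$$h_\nu^2(f,f')=\tfrac12\iint\big(\sqrt{f(y|z)}-\sqrt{f'(y|z)}\big)^2dy\,\nu(dz).$$
We write $h_P$ when $\nu=\pi_P$.

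## 3.2 Main Results

In all three theorems $m$ is fixed and $P$ ranges over the probability measures on (1.2.1).

**Theorem 3.2.1.** *If $m=1$, then*
$$\mathcal R_n=(1+o(1))\,\frac{V\log n\,\log\log n}{\pi^2\,n}.$$
*If $m\ge2$, then $\mathcal R_n\asymp(\log n)^{(3m-1)/2}/n$.*

**Theorem 3.2.2.** *We have $\mathcal K_n\asymp d_n\ell^2$. The marginal density $\bar p=\int p_Q\,D_{\alpha G_0}(dQ)$ under the Dirichlet prior satisfies $\sup_PK(p_P,\bar p)\le Cd_n\ell^2$.*

**Theorem 3.2.3.** *There are constants $c,C>0$ with the following properties.*

(a) *Under the Dirichlet prior,*
$$\sup_P\mathrm E_P\,\Pi\big(Q:h_P^2(f_Q,f_P)>Cd_n\ell^2/n\ \big|\ X_1,\dots,X_n\big)\to0.$$

(b) *For large $n$ and every prior $\Pi_n$ on transition densities,*
$$\sup_P\mathrm E_P\,\Pi_n\big(f:h_P^2(f,f_P)\ge c\,d_n\ell/n\ \big|\ X_1,\dots,X_n\big)\ge\tfrac12.$$

All the lower bounds use chains with $f_P(y|z)/f_*(y)\to1$ uniformly. The worst case therefore occurs arbitrarily near independence.

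Two questions remain open. The upper bound in Theorem 3.2.1 is attained by a ridge predictor, and we do not show that the Bayes predictor attains it. The two rates for $h_P$ in Theorem 3.2.3 differ by a factor $\sqrt{\log n}$.

## 3.3 Upper Bounds on the Dimension

For a signed measure $\mu$ on $\Gamma$, write $F_\mu=\int g_\tau\,d\mu(\tau)$. Let $\mathcal F=\{s+F_\mu:|s|+\|\mu\|\le1\}$, so that $M_P\in3a\mathcal F$.

**Theorem 3.3.1.** *Fix $A>0$.*

(i) *There is a linear space of dimension at most $Cd_n$ that approximates the constant $1$ and every $g_\tau$ to within $n^{-A}$, uniformly on $B_L$. If $m=1$, the dimension can be taken to be at most $(2A/\pi^2+o(1))\,\ell\log\ell$.*

(ii) *There is a linear space of dimension at most $Cd_n\ell$ that approximates every $k_\theta$ to within $n^{-A}$, uniformly on $E$.*

The proof uses the following domain of analyticity.

**Lemma 3.3.1.** *For some $c_0>0$, every $g_\tau$ is holomorphic and bounded by $2$ on*
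$$\mathcal D=\{\zeta x+v:\ x\in\mathbb R^m,\ \zeta\in\mathbb C\setminus\{0\},\ |\arg\zeta|<c_0,\ v\in\mathbb C^m,\ |v|<c_0\}.$$

*Proof.* For $z\in\mathcal D$, the number $t=b+\gamma^Tz$ satisfies $|\operatorname{Im}t|\le Cc_0(1+|\operatorname{Re}t|)$. So for small $c_0$, either $|\operatorname{Im}t|\le\pi/2$ or $|\operatorname{Re}t|\ge1$. In both cases $|1+e^{-t}|\ge1-e^{-1}$. □

*Proof of Theorem 3.3.1.* We cover $B_L$ by cells. Cut $[-1,1]^m$ into a bounded number of small cubes. For dyadic $R\in[1,L]$, write a point with $R\le|z|_\infty\le2R$ as $z=s\omega$, where $s\in[R,2R]$ and $\omega$ lies on a face of $[-1,1]^m$. On each face use $s$ and the $m-1$ free entries of $\omega$ as coordinates. Cut this region into boxes of side $c_1R$ in $s$ and $c_1/R$ in the other coordinates.

There are $O(R^{m-1})$ boxes for each $R$, and hence $O(d_n/\ell^m)$ cells in all. Give each cell the concentric complex polydisc whose radii are its side lengths. If $\omega_0$ is the central direction, then $z=s\omega_0+s(\omega-\omega_0)$. So for small $c_1$ each polydisc is mapped into $\mathcal D$.

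Suppose a function is holomorphic and bounded by $M$ on one of these polydiscs. By Cauchy's estimates, its Taylor polynomial of degree less than $k$ in each variable has error at most $CM2^{-k}$ on the cell. Taking $k=\lceil C\ell\rceil$ and using piecewise polynomials gives the first claim of (i).

For (ii), add the variable $y$. We have $|k_\theta(y|z)|\le n^C$ for $z\in\mathcal D$ and complex $|y|\le2L$, so the same argument applies.

Now let $m=1$. Choose $x_0>0$ with $\gamma x_0\ge1+|b|$ on $\Gamma$. Then $F(s)=g_\tau(x_0+s)$ is holomorphic and bounded by $2$ for $\operatorname{Re}s\ge0$.

Fix a small $\varepsilon>0$. Since $2\int_0^\infty\log\coth(t/2)\,dt=\pi^2/2$, we can choose $T$ with $2\int_0^T\log\coth(t/2)\,dt>\pi^2/2-\varepsilon$. Put $h=(\pi^2/2-\varepsilon)/(A\ell)$ and
$$B(s)=\prod_j\frac{s-s_j}{s+s_j},\qquad s_j=e^{jh},\quad -T\le jh\le\log L+T.$$
For $1\le s\le L$, comparison of a sum with an integral gives
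$$-\log|B(s)|=\sum_j\log\coth\frac{|\log s-jh|}2\ge\frac2h\int_h^T\log\coth\frac t2\,dt\ge A'\ell$$
for some fixed $A'>A$.

The function $F(s)/(1+s)$ has bounded norm in the Hardy space $H^2$ of the right half-plane. The orthogonal complement of $BH^2$ is spanned by the functions $1/(s+s_j)$. Subtracting the projection on this complement leaves $BF_1$ with $\|F_1\|_{H^2}\le C$, so that $|F_1(s)|\le C$ for $s\ge1$. Hence, on $[1,L]$, $F$ is within $CLn^{-A'}\le n^{-A}$ of the span of the functions $(1+s)/(s+s_j)$.

The number of these functions is $(1+o(1))A\ell\log\ell/(\pi^2-2\varepsilon)$. The negative half-line needs equally many. The interval $|x|\le x_0+1$ needs $O(\ell)$ piecewise polynomials, and the constant needs one more dimension. Finally let $\varepsilon\downarrow0$. □

The next lemma shows that a member of $\mathcal F$ cannot be large only where data are scarce.

**Lemma 3.3.2.** *There is $c>0$ such that, if $F\in\mathcal F$ and $\int_{B_L}F^2d\pi_P\le1/n$, then $\sup_{B_L}|F|\le n^{-c}$.*

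*Proof.* Since $\pi_P\ge\vartheta$, there is $c_2\in(0,1)$ such that $\pi_P$ has density at least $n^{-1/2}$ on $B_{c_2L+1}$. The members of $\mathcal F$ are uniformly Lipschitz. Integrating $F^2$ over a ball of radius $c|F(z)|$ about $z$ gives $|F(z)|^{m+2}\le Cn^{-1/2}$ for $z\in B_{c_2L}$.

Now fix $z\in B_L$. The function $\zeta\mapsto F(\zeta z)$ is holomorphic and bounded by $2$ in the sector $|\arg\zeta|<c_0$. On $(0,c_2]$ its modulus is at most $Cn^{-1/(2m+4)}$. Apply the two constants theorem (A.2) at $\zeta=1$. □

## 3.4 Lower Bounds on the Dimension

From now on, $\nu$ is the law on $\mathbb R^m$ with density $\prod_jf_*(z_j)$.

**Theorem 3.4.1.** *Fix $\kappa>0$. There is a linear space $\mathcal M$ of signed measures on $\Gamma$, with $\dim\mathcal M\asymp d_n$, such that*
$$\|\mu\|\le n^\kappa\|F_\mu\|_{L^2(\nu)}\qquad(\mu\in\mathcal M).$$
*If $m=1$, we can take $\dim\mathcal M\ge(2\kappa/\pi^2-o(1))\,\ell\log\ell$.*

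Write $\Gamma=I\times\Gamma_0$, and let $b_0$ be the midpoint of the interval $I$. The proof rests on the fact that mixing over $b\in I$ replaces the link $g$ by any polynomial in $g$, at a controlled cost.

**Lemma 3.4.1.** *Let $1\le D\le D'$ be integers. Let $p$ be a real polynomial of degree at most $D$, with $p(0)=0$ and $|p|\le1$ on $[0,1]$. There is a signed measure $\mu_p$ on $I$ with $\|\mu_p\|\le(CD'/D)^D$ and*
$$\sup_{s\in\mathbb R}\Big|p(g(b_0+s))-\int g(b+s)\,d\mu_p(b)\Big|\le2^{-D'}(CD'/D)^D.$$

*Proof.* Put $y=g(b_0+s)$ and $e^{b-b_0}=1+\delta_0t$. Here $\delta_0\le1/2$ is fixed so that $b\in I$ whenever $|t|\le1$. Then
$$\frac{g(b+s)}{1+\delta_0t}=\frac{y}{1+\delta_0ty}=\sum_{i\ge0}(-\delta_0t)^iy^{i+1}.$$

Consider a polynomial in $t$ of degree at most $D'$ that is bounded by $1$ on $[-1,1]$. By (A.1) and Cauchy's estimate on $|t|=D/(2D')$, its coefficients of order $j<D$ are at most $(CD'/D)^D$. So for each $j<D$ there is a signed measure $\mu_j$ on $[-1,1]$, of at most this norm, with $\int t^i\,d\mu_j=1\{i=j\}$ for $i\le D'$.

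Integrating $g(b+s)$ against $(-\delta_0)^{-j}(1+\delta_0t)^{-1}d\mu_j(t)$ gives $y^{j+1}$, with error at most $\delta_0^{-j}\|\mu_j\|2^{-D'}$. Sum over $j$, using that the coefficients of $p$ are at most $C^D$. □

*Proof of Theorem 3.4.1 for $m=1$.* Fix $\kappa'\in(0,\kappa)$ and put
$$\omega=\log\ell,\qquad x_1=\omega^2,\qquad x_2=\sqrt\ell/\omega,\qquad h=\frac{\pi^2}{2\kappa'\ell}.$$
Let $\lambda_j=e^{jh}$ run through $[\omega^2\sqrt\ell,\ \ell/\omega^2]$. There are $J=(\kappa'/\pi^2+o(1))\,\ell\log\ell$ such numbers. Define $e_j(x)=\sqrt{2\lambda_j}\,e^{-\lambda_jx}1\{x>0\}$.

*Step 1: the exponentials are well separated.* Their Gram matrix in $L^2(0,\infty)$ is the Toeplitz matrix with entries $\operatorname{sech}((j-k)h/2)$. By Poisson summation its symbol is
$$\sum_{j\in\mathbb Z}\operatorname{sech}(jh/2)e^{ijt}=\frac{2\pi}h\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(t+2\pi k)}h\ \ge\ e^{-\pi^2/h}=n^{-2\kappa'}.$$
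Hence $\|\sum_jw_je_j\|_{L^2(0,\infty)}\ge n^{-\kappa'}|w|$ for all $w\in\mathbb R^J$.

Since $\lambda_jx_2\ge\omega\ell$, the norm over $(x_2,\infty)$ is at most $\sqrt J\,n^{-\omega}|w|$.

Restrict $w$ to the subspace on which the first $k_0=\lceil C\ell\rceil$ Taylor coefficients of $\sum w_je_j$ at $0+$ vanish. Since $\lambda_jx_1\le\ell$, Taylor's theorem bounds the function on $(0,x_1)$ by $\sqrt{2J\ell}\,|w|\,\ell^{k_0}/k_0!$. For large $C$ this is at most $n^{-\kappa-1}|w|$. Thus, on a subspace of dimension $J-O(\ell)$,
$$\Big\|\sum_jw_je_j\Big\|_{L^2(x_1,x_2)}\ge\tfrac12n^{-\kappa'}|w|.\tag{3.4.1}$$

*Step 2: the exponentials are cheap to produce.* Put $D=\lceil\ell/\omega\rceil$. Since $\Gamma_0$ is a nondegenerate interval of positive numbers, each $\lambda_j$ equals $k\gamma$ for some $\gamma\in\Gamma_0$ and some integer $1\le k\le D/2$. Consider
$$p(y)=\Big(\frac{1-y}y\Big)^k\sum_{i=D+1}^{2D}\binom{2D}iy^i(1-y)^{2D-i}.$$
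This is a polynomial of degree at most $2D$. It vanishes at $0$ and $1$, and it is bounded by $4^D$ on $[0,1]$. With $y=g(b_0+\gamma x)$ we have $(1-y)/y=e^{-b_0-\gamma x}$. Therefore
$$|p(y)-e^{-kb_0}e^{-\lambda_jx}|\le4^D(1-y)^D\quad(x\ge x_1),\qquad |p(y)|\le4^Dy^{D/2}\quad(x\le-x_1).$$
Both bounds are at most $e^{-c\ell\omega}$.

Apply Lemma 3.4.1 to $4^{-D}p$, with degree $2D$ and $D'=\lceil\ell\omega\rceil$. Since $(C\omega^2)^{2D}=n^{o(1)}$, rescaling gives a measure $\mu_j^+$ on $\Gamma$ with
$$\|\mu_j^+\|\le n^{o(1)},\qquad \sup_{|x|\ge x_1}|F_{\mu_j^+}(x)-e_j(x)|\le e^{-c\ell\omega}.$$
In the same way, $p(1-y)$ gives a measure $\mu_j^-$ for $e_j(-x)$.

*Step 3: conclusion.* Let $\mathcal M$ consist of the measures $\mu=\sum_j(w_j^+\mu_j^++w_j^-\mu_j^-)$, with both $w^\pm$ in the subspace of Step 1. Put $w=(w^+,w^-)$. The density of $\nu$ is at least $n^{-o(1)}$ on $[-x_2,x_2]$. So (3.4.1) and Step 2 give
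$$\|F_\mu\|_{L^2(\nu)}\ge n^{-\kappa'-o(1)}|w|,\qquad\|\mu\|\le n^{o(1)}|w|.$$
In particular $\dim\mathcal M=2J-O(\ell)$. Let $\kappa'\uparrow\kappa$. □

*Proof of Theorem 3.4.1 for $m\ge2$.* Let $T$ be large and $R=\sqrt T$. Until the last paragraph, constants do not depend on $\kappa$. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$, and put $W(s)=\chi(s)\cos(Ts)$. Define
$$U:L^2(\Gamma_0)\to L^2(B_R),\qquad (Uu)(z)=\int_{\Gamma_0}W(\gamma^Tz)u(\gamma)\,d\gamma.$$

*Step 1: $U$ has many singular values that are not too small.* Integrating over the slabs $|\gamma^Tz|\le1$ shows that its Hilbert–Schmidt norm satisfies $\|U\|_{HS}^2\ge cR^{m-1}$.

For $v\in L^2(B_R)$, Fourier inversion gives $U^*v(\gamma)=(2\pi)^{-1}\int\widehat W(t)\,\hat v(-t\gamma)\,dt$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\|\hat v(-t\,\cdot)\|_{L^2(\Gamma_0)}\le C\min(|t|^{-m/2},R^{m/2})\|v\|.$$
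Also $\int|\widehat W|\le C$, and $\int_{|t|\le T/2}|\widehat W|=O(T^{-A})$ for every $A$. Minkowski's inequality now gives $\|U\|^2\le CT^{-m}$.

The kernel of $U$ is $CT$-Lipschitz in $z$. Rounding $z$ to a grid of mesh $T^{-m-1}$ changes $U$ by $o(1)$ in Hilbert–Schmidt norm. It yields an operator of rank at most $T^{A_1}$, for a constant $A_1$. So the squared singular values of $U$ beyond the first $T^{A_1}$ sum to $o(1)$.

It follows that the singular values smaller than $T^{-A_1}$ contribute $o(1)$ to $\|U\|_{HS}^2$. Each of the others contributes at most $CT^{-m}$. Hence there is a space $\mathcal U\subset L^2(\Gamma_0)$ with
$$\dim\mathcal U\asymp T^mR^{m-1}=T^{(3m-1)/2},\qquad\|Uu\|\ge T^{-A_1}\|u\|\quad(u\in\mathcal U).\tag{3.4.2}$$

*Step 2: $W$ is close to a polynomial in $g$.* Define $s(t)$ by $g(b_0+s(t))=(1+\cos t)/2$. The function $W(s(t))$ is smooth, even and $2\pi$-periodic. It is supported in a fixed set on which every derivative of $s$ is bounded.

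For a large constant $C_1$ and $|j|\ge C_1T$, the phases $t\pm(T/j)s(t)$ have derivative at least $1/2$ on this set. Repeated integration by parts shows that the $j$th Fourier coefficient of $W(s(t))$ is $O(|j|^{-A})$ for every $A$, uniformly in $T$.

Truncating the Fourier series gives a polynomial $p$ of degree at most $D=\lceil C_1T\rceil$ with $\sup_s|W(s)-p(g(b_0+s))|=O(T^{-A})$ for every $A$. Since $p(0)=O(T^{-A})$, we may subtract it. Apply Lemma 3.4.1 to $p/2$, with $D'$ a large constant multiple of $D$. After doubling, we obtain a measure $\mu_0$ on $I$ with
$$\|\mu_0\|\le e^{CT},\qquad \sup_s\Big|W(s)-\int g(b+s)\,d\mu_0(b)\Big|=O(T^{-A})\quad\text{for every }A.$$

*Step 3: conclusion.* For $u\in\mathcal U$ put $d\mu=d\mu_0(b)\,u(\gamma)\,d\gamma$. Then $\|\mu\|\le e^{CT}\|u\|$. By (3.4.2) and Step 2, $\|F_\mu\|_{L^2(B_R)}\ge\frac12T^{-A_1}\|u\|$. The density of $\nu$ is at least $e^{-CT}$ on $B_R$. Thus $\|\mu\|\le e^{C_2T}\|F_\mu\|_{L^2(\nu)}$ for a constant $C_2$. Take $T=\kappa\ell/C_2$. □

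It remains to realize these functions by probability measures on $\Theta$. Let $\|\cdot\|_*$ be the norm of $L^2(dy/f_*(y))$. For a signed measure $\eta$ on $[-a,a]\times[\underline\sigma,\overline\sigma]$, put
$$\Psi_\eta(y)=-\int\phi_\sigma'(y-\beta_0)\,d\eta(\beta_0,\sigma).$$

**Lemma 3.4.2.** *For all $\eta$ and $\mu$ there is a signed measure $\Lambda$ on $\Theta$ such that $\Lambda(\Theta)=0$, $\|\Lambda\|\le C\ell^2\|\eta\|\|\mu\|$, $M_\Lambda=(\int d\eta)F_\mu$, and*
$$\sup_z\|f_\Lambda(\cdot|z)-F_\mu(z)\Psi_\eta\|_*\le n^{-10}\|\eta\|\|\mu\|.$$

*Proof.* Let $k=\lceil20\ell\rceil$. By (A.1) there are signed measures $\varrho_+$ on $[0,a]$ and $\varrho_-$ on $[-a,0]$, of norm at most $2k^2/a$, with $\int\beta^j\,d\varrho_\pm=1\{j=1\}$ for $0\le j\le k$. Set
$$d\Lambda=d\eta(\beta_0,\sigma)\,d\varrho_\pm(\beta_1)\,d\mu(\tau),$$
using $\varrho_+$ when $\beta_0\le0$ and $\varrho_-$ otherwise. Then $\Lambda$ is carried by $\Theta$, and the first three claims follow from the moments and norms of $\varrho_\pm$.

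The map $v\mapsto\phi_\sigma(\cdot-\beta_0-v)$ is entire with values in $L^2(dy/f_*)$. It is uniformly bounded for $|v|\le2a$, because $1/f_*(y)\le Ce^{y^2/(2\overline\sigma^2)}$. So its Taylor polynomial of degree $k$ has error at most $C2^{-k}$ for $|v|\le a$. Put $v=\beta_1g_\tau(z)$ and integrate with respect to $\Lambda$. Only the linear term of the polynomial survives. □

Let $P_*$ put mass $1/2$ on each of two points with $\beta_0=\pm a$, $\beta_1=0$ and $\sigma=\overline\sigma$. Then $f_{P_*}=f_*$. Suppose $\Lambda_1,\dots,\Lambda_D$ come from Lemma 3.4.2, and $\delta>0$ satisfies $\epsilon_n:=\delta\sum_j\|\Lambda_j\|\to0$. Then
$$P_t=(1-\epsilon_n)P_*+\sum_{j=1}^D\big(\delta|\Lambda_j|+t_j\Lambda_j\big),\qquad t\in[-\delta,\delta]^D,\tag{3.4.3}$$
are probability measures on $\Theta$. Write $f_t=f_{P_t}$ and $p_t=p_{P_t}$. By (1.2.2),
$$1-\epsilon_n\le f_t(y|z)/f_*(y)\le1+C\epsilon_n.\tag{3.4.4}$$
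In particular, the law of $m$ consecutive observations given their past has density $1+o(1)$ with respect to $\nu$, uniformly. The same holds for $\pi_{P_t}$.

## 3.5 Prediction Mean Squared Error

*Proof of the lower bound in Theorem 3.2.1.* Fix $\kappa\in(0,1/2)$. Take $\mathcal M$ from Theorem 3.4.1 and let $d=\dim\mathcal M$. Choose $\mu_1,\dots,\mu_d\in\mathcal M$ so that the functions $\psi_j=F_{\mu_j}$ are orthonormal in $L^2(\nu)$. Then $|\psi_j|\le\|\mu_j\|\le n^\kappa$. Write $\psi=(\psi_1,\dots,\psi_d)^T$.

Let $\eta$ be the probability measure under which $\sigma=\overline\sigma$ and $\beta_0$ has the following law: with probability $\overline\sigma^2/V$ it is uniform on $\{-a,a\}$, and otherwise it is uniform on $[-a,a]$. Then
$$V\Psi_\eta(y)=-\overline\sigma^2f_*'(y)+\frac a2\big[\phi_{\overline\sigma}(y-a)-\phi_{\overline\sigma}(y+a)\big]=yf_*(y),$$
so $\|\Psi_\eta\|_*^2=1/V$.

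Let $\Lambda_j$ correspond to $(\eta,\mu_j)$, and use (3.4.3) with $\delta=n^{-(\kappa+1/2)/2}$. Then $\epsilon_n\to0$, $\delta^{-2}=o(n)$, and $\nabla_tM_{P_t}=\psi$.

Give $t$ the density $\varpi(t)=\prod_j\delta^{-1}\cos^2(\pi t_j/(2\delta))$ on $[-\delta,\delta]^d$. Expectations below are over both $t$ and the data. The joint score is $S=\sum_{i=0}^nS_i$, where
$$S_0=\nabla\log\varpi(t),\qquad S_i=\nabla_t\log f_t(X_i|Z_i)\quad(i\ge1).$$
We may assume $|\hat u|\le a$. Neither $\hat u$ nor $\psi(Z_{n+1})$ depends on $t$ when the data are held fixed. Integration by parts in $t$ therefore gives
$$\mathrm E\big[(\hat u-M_{P_t}(Z_{n+1}))\,\psi(Z_{n+1})^TS\big]=\mathrm E|\psi(Z_{n+1})|^2=(1+o(1))d.\tag{3.5.1}$$

Given $t$, the $S_i$ with $i\ge1$ are martingale differences, so $S_0,\dots,S_n$ are orthogonal. We have $\mathrm E|S_0|^2=d\pi^2/\delta^2=o(nd)$. By Lemma 3.4.2 and (3.4.4),
$$\mathrm E|S_i|^2\le(1+o(1))\big(\mathrm E|\psi(Z_i)|^2/V+1\big).$$
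The right side is $(1+o(1))d/V$ for $i>m$, and $O(dn^{2\kappa})$ for $1\le i\le m$.

Put $S'=\sum_{i=0}^{n-m}S_i$. Given $t$ and $X_1,\dots,X_{n-m}$, the vector $Z_{n+1}$ has density $1+o(1)$ with respect to $\nu$. By orthonormality,
$$\mathrm E(\psi(Z_{n+1})^TS')^2\le(1+o(1))\mathrm E|S'|^2\le(1+o(1))nd/V.$$
The last $m$ terms are negligible:
$$\mathrm E(\psi(Z_{n+1})^T(S-S'))^2\le dn^{2\kappa}\cdot Cd=o(nd).$$
The Cauchy–Schwarz inequality applied to (3.5.1) now yields $\mathcal R_n\ge(1-o(1))Vd/n$. This is the claim for $m\ge2$. For $m=1$, let $\kappa\uparrow1/2$. □

*Proof of the upper bound in Theorem 3.2.1.* Fix $A>1/2$, and let $\bar d\asymp d_n$ be the bound on the dimension in Theorem 3.3.1(i).

*Step 1: the predictor.* Attach an approximant $\tilde F$ to each $F\in\{1\}\cup\{g_\tau:\tau\in\Gamma\}$. Let $d\le\bar d$ be the dimension of the span of these approximants. Choose $F_1,\dots,F_d$ so that $|\det(\tilde F_1,\dots,\tilde F_d)|$, computed in any basis of the span, is at least half its supremum.

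By Cramer's rule, each $\tilde F$ is a combination of the $\tilde F_j$ with coefficients in $[-2,2]$. So on $B_L$, each $F$ is within $(2d+1)n^{-A}$ of such a combination of the $F_j$. This property passes to the closed absolutely convex hull, and hence to $\mathcal F$.

Put $\Phi=(F_1,\dots,F_d)^T1_{B_L}$. For each $P$ we can then write
$$M_P=w^T\Phi+e,\qquad|w|^2\le Cd,\qquad\sup_{B_L}|e|+\|e\|_{L^2(\pi_P)}\le Cn^{-1/2}.$$
Let $k=\lceil\ell^2\rceil$, $N=n-k$ and $\lambda=1/(nd)$. Define
$$\hat\Sigma=\frac1N\sum_{i\le N}\Phi(Z_i)\Phi(Z_i)^T,\qquad\hat w=(\hat\Sigma+\lambda I_d)^{-1}\frac1N\sum_{i\le N}\Phi(Z_i)X_i.$$
Let $\hat M$ be $\hat w^T\Phi$ truncated to $[-a,a]$, and let $\hat u=\hat M(Z_{n+1})$. By (1.2.3), its excess PMSE is $\mathrm E_P\|\hat M-M_P\|_{L^2(\pi_P)}^2+O(n^{-10})$.

*Step 2: the design matrix.* Put
$$\Sigma=\int\Phi\Phi^Td\pi_P,\qquad\Sigma_\lambda=\Sigma+\lambda I_d,\qquad\xi=\Sigma_\lambda^{-1/2}\Phi.$$
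For a unit vector $v$ we have $\int(v^T\xi)^2d\pi_P\le1$. On $B_L$, the function $v^T\xi$ agrees with a member of $\sqrt{d/\lambda}\,\mathcal F=d\sqrt n\,\mathcal F$. Lemma 3.3.2 therefore gives $\sup|\xi|^2\le n^{1-c}$.

So each entry of $\xi\xi^T$ has supremum norm and $\pi_P$-variance at most $n^{1-c}$. Split the indices $k<i\le N$ into residue classes modulo $k$. By (1.2.3), the $Z_i$ in each class are within total variation $O(n^{-9})$ of an independent sample from $\pi_P$.

For such a sample, Bernstein's inequality shows that the average of an entry deviates from its mean by more than $n^{-c/3}$ with probability at most $2\exp(-n^{c/3}/(Ck))$. The first $k$ indices change the overall average by $O(kn^{-c})$. Both $d$ and $k$ are bounded by powers of $\ell$. Hence there is an event $\Omega_n'\subset\Omega_n$, of probability $1-O(n^{-2})$, on which
$$\big\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\big\|\le Cdn^{-c/3}=o(1).\tag{3.5.2}$$

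*Step 3: the risk.* Let $\varepsilon_i=X_i-M_P(Z_i)$. On $\Omega_n'$, (3.5.2) gives
$$|\Sigma_\lambda^{1/2}(\hat w-w)|\le(1+o(1))\Big(\Big|\frac1N\sum_{i\le N}\xi(Z_i)\varepsilon_i\Big|+\Big|\frac1N\sum_{i\le N}\xi(Z_i)e(Z_i)\Big|+\sqrt\lambda\,|w|\Big).$$
The second term is at most $(1+o(1))\sup_{B_L}|e|$, by the Cauchy–Schwarz inequality and (3.5.2). So the last two terms are $O(n^{-1/2})$.

The first term is an average of martingale differences. By (1.2.3) and $\int|\xi|^2d\pi_P\le d$, its second moment is at most
$$\frac V{N^2}\sum_{i\le N}\mathrm E_P|\xi(Z_i)|^2\le\frac V{N^2}\big(Nd+Cn^{1-c}\big)\le(1+o(1))\frac{V\bar d}n.$$

Finally, $\|\hat M-M_P\|_{L^2(\pi_P)}$ is at most $|\Sigma_\lambda^{1/2}(\hat w-w)|+Cn^{-1/2}$, and it never exceeds $2a$. Since $\bar d\to\infty$, we conclude that $\mathcal R_n\le(1+o(1))V\bar d/n$. For $m=1$, let $A\downarrow1/2$. □

## 3.6 Predictive Densities and Posterior Rates

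The response variable multiplies the number of parameters by $\ell$. The next two lemmas make this precise from above and from below. Call $P$ and $Q$ *close* if $|\log(f_P/f_Q)|\le1/n$ on $E$.

**Lemma 3.6.1.** *There is a constant $C_3$ such that the following hold with $\Delta_n=C_3d_n\ell^2$.*

(i) *Some set $\mathcal Q$ of at most $e^{\Delta_n}$ probability measures on $\Theta$ contains a member close to each $P$.*

(ii) *For every $P$, the Dirichlet prior gives mass at least $e^{-\Delta_n}$ to the measures close to $P$.*

*Proof.* By (1.2.2), $k_\theta\ge n^{2-A}$ on $E$ for some fixed integer $A$. So $P$ and $Q$ are close whenever $\sup_E|f_P-f_Q|\le Cn^{-A}$. Let $D\le Cd_n\ell$ be the dimension in Theorem 3.3.1(ii).

Partition $\Theta$ into at most $n^C$ cells, each of diameter at most $n^{-A-1}$ and $G_0$-mass at least $n^{-C}$. Mark a point in each cell. On $E$, $k_\theta$ is $CL$-Lipschitz in $\theta$. So moving the mass of each cell to its marked point changes a mixture by at most $n^{-A}$.

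Apply Carathéodory's theorem to the approximants of the kernels at the marked points. This replaces $P$ by a measure on $k\le D+1$ marked points, with weights $w_1,\dots,w_k$, at a further cost of $2n^{-A}$. Rounding the weights to multiples of $\varepsilon=n^{-A-1}$ proves (i).

Let $U_1,\dots,U_k$ be the corresponding cells, let $U_0$ be the rest of $\Theta$, and put $w_0=0$. Under the prior, $(Q(U_j))_j$ has the law of $(Y_j/\sum_iY_i)_j$. Here the $Y_j$ are independent gamma variables with shape parameters in $[n^{-C},\alpha]$. Each event $w_j\le Y_j\le w_j+\varepsilon$ has probability at least $n^{-C}$. On their intersection, $\sum_j|Q(U_j)-w_j|\le2(D+2)\varepsilon$, so $Q$ is close to $P$. □

**Lemma 3.6.2.** *There is a family (3.4.3), with $D\asymp d_n\ell$ and $\delta=n^{-1/5}$, such that*
$$h_\nu(f_t,f_{t'})\asymp|t-t'|,\qquad K(p_t,p_{t'})\le Cn|t-t'|^2,\qquad\int\sqrt{p_tp_{t'}}\le e^{-cn|t-t'|^2}.$$

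*Proof.* Choose $\sigma_0=\overline\sigma,\dots,\sigma_k=\underline\sigma$ with $1/(2\sigma_j^2)=1/(2\overline\sigma^2)+js/k$, where $s>0$ does not depend on $k$. If $\eta$ has mass $\eta_j$ at $(0,\sigma_j)$, then
$$\Psi_\eta(y)=ye^{-y^2/(2\overline\sigma^2)}\,p(e^{-sy^2/k}),\qquad p(v)=\sum_{j=0}^k\frac{\eta_jv^j}{\sqrt{2\pi}\,\sigma_j^3}.$$
As $y^2$ runs through $[k,2k]$, the argument of $p$ runs through a fixed interval. By (A.1), $\|\eta\|\le C^k\|\Psi_\eta\|_*$. Taking $k=\lfloor c\ell\rfloor$, we obtain $k+1$ functions $\Psi_\eta$ that are orthonormal for $\|\cdot\|_*$ and have $\|\eta\|\le n^{1/20}$.

Theorem 3.4.1 supplies $\asymp d_n$ functions $F_\mu$ that are orthonormal in $L^2(\nu)$ and have $\|\mu\|\le n^{1/20}$. Apply Lemma 3.4.2 to all pairs $(\eta,\mu)$. Then $\|\Lambda_j\|\le C\ell^2n^{1/10}$, so $\epsilon_n\to0$. The products $F_\mu\Psi_\eta$ are orthonormal, and hence
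$$\int\|f_t(\cdot|z)-f_{t'}(\cdot|z)\|_*^2\,\nu(dz)=(1+o(1))|t-t'|^2.$$
Together with (3.4.4), this gives the first claim.

For the second claim, bound each conditional divergence by the chi-square divergence. Each term with $i>m$ is at most $C|t-t'|^2$. By (1.2.2), each of the first $m$ terms is at most $C|t-t'|^2\sum_j\|\Lambda_j\|^2=o(n)|t-t'|^2$.

For the third, integrate $\prod\sqrt{f_tf_{t'}}$ over a block of $m+1$ observations, from any starting state. The product of the first $m$ factors has integral at most $1$, and it is at least half the density of $\nu$. So the integral over the block is at most $1-\frac12h_\nu^2(f_t,f_{t'})$. Apply this to $\lfloor n/(m+1)\rfloor$ blocks, integrating from the last observation backwards. □

*Proof of Theorem 3.2.2.* By (1.2.2), $\log(f_P/f_Q)\le C(1+y^2)$ everywhere. Since $\Pr(\Omega_n^c)\le n^{-9}$, close measures satisfy $K(p_P,p_Q)\le2$. Restrict the integral defining $\bar p$ to the $Q$ that are close to $P$. Jensen's inequality and Lemma 3.6.1(ii) then give $K(p_P,\bar p)\le\Delta_n+2$.

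For the lower bound, use the family of Lemma 3.6.2. Let $t$ be uniform on $n^{-1/4}\mathbb Z^D\cap[-\delta,\delta]^D$. This grid has $N$ points, with $\log N\asymp D\ell$. The probability that a given wrong point has at least the likelihood of the true point is at most their affinity, hence at most $e^{-c\sqrt n}$. So maximum likelihood on the grid fails with probability at most $Ne^{-c\sqrt n}\to0$. By (A.3),
$$\mathcal K_n\ge(1-o(1))\log N\asymp d_n\ell^2.\qquad\square$$

*Proof of Theorem 3.2.3.* (a) We first show that, for all $P$ and $Q$,
$$\mathrm E_P(p_Q/p_P)^{1/4}\le2\exp\{-cn\,h_P^2(f_Q,f_P)\}.\tag{3.6.1}$$
Put $u(z)=1-\int\sqrt{f_P(y|z)f_Q(y|z)}\,dy\in[0,1]$. Then $\bar u:=\int u\,d\pi_P=h_P^2(f_Q,f_P)$. Since $(1-u)e^u\le1$, the variable $(p_Q/p_P)^{1/2}\exp\{\sum_{i\le n}u(Z_i)\}$ has mean at most $1$. By the Cauchy–Schwarz inequality, it suffices to bound $\mathrm E_P\exp\{-\sum_{i\le n}u(Z_i)\}$.

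Let $\mathsf P$ be the $m$-step kernel of $(Z_i)$, and put $G=\sum_{j\ge0}(\mathsf P-\vartheta)^ju$. Then $0\le G\le1/\varepsilon_0$ and $\mathsf PG=G-u+\int G\,d\vartheta$. Integration with respect to $\pi_P$ shows that $\int G\,d\vartheta=\bar u$. The function $W=2/\varepsilon_0-G$ takes values in $[1/\varepsilon_0,2/\varepsilon_0]$, and
$$\mathsf PW=W+u-\bar u\le W\exp(u-\varepsilon_0\bar u/2).$$
Iterating this $k=\lfloor n/m\rfloor$ times gives
$$\mathrm E_P\exp\Big\{-\sum_{0\le j<k}u(Z_{1+jm})\Big\}\le2e^{-k\varepsilon_0\bar u/2}.$$
This proves (3.6.1).

Now let $\rho^2=C_4\Delta_n/n$. Close measures are at $h_P$-distance $O(1/n)$, and on $\Omega_n$ their likelihoods differ by a factor of at most $e$. By Lemma 3.6.1, on $\Omega_n$ the posterior mass of $\{Q:h_P(f_Q,f_P)>2\rho\}$ is at most
$$e^{2+\Delta_n}\max\{p_Q/p_P:\ Q\in\mathcal Q,\ h_P(f_Q,f_P)>\rho\}.$$
By (3.6.1) and Markov's inequality, the maximum exceeds $e^{-2\Delta_n}$ with probability at most $2\exp(3\Delta_n/2-cn\rho^2)$. For large $C_4$ this tends to zero, uniformly in $P$.

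(b) Use the family of Lemma 3.6.2. By (A.3), we can choose at least $e^{D/8}$ points $t\in\{\pm c_3/\sqrt n\}^D$ at mutual distance at least $c_3\sqrt{D/n}$. Their pairwise divergences are at most $Cc_3^2D$. For small $c_3$, (A.3) shows that every randomized rule identifies $t$ with average probability at most $1/2$.

One such rule draws $f$ from the posterior and reports the point whose $f_t$ is nearest to $f$ in $h_\nu$. When this rule fails, $h_\nu(f,f_t)\ge c\sqrt{D/n}$ for the true $t$. Finally, $h_{P_t}\ge h_\nu/2$ by (3.4.4). □

# Appendix. Some Classical Results

**(A.1) Polynomials.** Let $p$ have degree at most $k\ge1$, with $|p|\le1$ on $[-1,1]$. Markov's inequality states that $|p'|\le k^2$ on $[-1,1]$. Bernstein's growth inequality states that $|p(t)|\le\max_\pm|t\pm\sqrt{t^2-1}|^k$ for complex $t$. In particular, $|p(t)|\le e^{Ck|t|}$ for $|t|\le1/2$. See DeVore and Lorentz (1993).

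Consequently, the coefficients of a polynomial of degree at most $k$ are at most $C^k$ times its supremum norm, or its $L^2$ norm, on any fixed nondegenerate interval. By the Hahn–Banach theorem, a linear functional on these polynomials is represented by a signed measure on the interval. Its total variation equals the norm of the functional with respect to the supremum norm.

**(A.2) Two constants theorem.** Fix $c_0\in(0,\pi)$ and $c_2\in(0,1)$. There is $\omega\in(0,1)$ with the following property. If $F$ is holomorphic and bounded by $M$ in $|\arg\zeta|<c_0$, and $|F|\le\varepsilon\le M$ on $(0,c_2]$, then $|F(1)|\le\varepsilon^\omega M^{1-\omega}$. Here $\omega$ is the harmonic measure of the segment at $1$ in the slit sector. See Ransford (1995).

**(A.3) Fano's inequality and the Varshamov–Gilbert bound.** Let $J$ be uniform on $N$ points, and let the data have density $p_J$. For every density $q$ and every, possibly randomized, estimator $\hat J$,
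$$\frac1N\sum_jK(p_j,q)\ge\Pr(\hat J=J)\log N-\log2.$$
The cube $\{\pm1\}^D$ contains at least $e^{D/8}$ points, any two of which differ in at least $D/4$ coordinates. See Cover and Thomas (2006) and Massart (2007).

# List of References

[1] Antoniano-Villalobos, I. and Walker, S. G. (2015). Bayesian consistency for Markov models. *Sankhyā A* **77**: 106–125.

[2] Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

[3] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

[4] Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Mathematical Journal* **47**: 789–801.

[5] Ghosal, S. and Tang, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā* **68**: 227–239.

[6] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* **29**: 1233–1263.

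[7] Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* **35**: 192–223.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**: 59–79.

[9] Golubev, Y. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* **2**: 167–181.

[10] Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* **25**: 2451–2492.

[11] Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**: 1802–1818.

[12] Lacour, C. (2007). Adaptive estimation of the transition density of a Markov chain. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **43**: 571–597.

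[13] Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

[14] Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

[15] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

[16] Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* **8**: 164–177.

[17] Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal* **11**: 11–14.

[18] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[19] Sart, M. (2014). Estimation of the transition density of a Markov chain. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **50**: 1028–1068.

[20] Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* **24**: 481–537.

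[21] Tang, Y. (2003). *Dirichlet Process Mixture Models for Markov Processes*. Ph.D. dissertation, North Carolina State University.

[22] Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference* **137**: 1711–1726.

[23] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* **27**: 1564–1599.
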